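# Limits of One-Dimensional Clustering for High Dimensional Mixtures of Many Gaussian Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian mixture in $\mathbb R^p$ can be clustered cheaply by trying random 1-dimensional projections until one of them separates the components. For $k$ components with separability $c$, Kushnir, Jalali and Saniee showed that this method reaches 1-dimensional separability $\gamma$ of order $c/k^2$. We determine how far their guarantee can be improved. Let $\lambda=\binom k2\sqrt{2/\pi}\,\gamma/c$. As $p\to\infty$, the worst-case expected number of projections is at least $\exp(\lambda)$, and it equals $\exp((1+o(1))\lambda)$ whenever $\lambda=o(\ln k)$. The best direction always reaches order $c\sqrt{p\ln k}/k^2$, which improves on the plank theorems. On the other hand, we construct spherical mixtures for which no direction exceeds this order by more than a factor $\ln k$. The construction also shows that clustering on one line with error $e\ge k^{-10}$ requires $c\sqrt p$ of order $\min\{k^{3/2}/\sqrt e,\,k^2\}$, which is tight up to logarithmic factors. For arbitrary components with finite covariance, the exact order is $k^{3/2}/\sqrt e$.

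## I. Introduction

Consider a mixture $\sum_{i=1}^k w_i\mathcal N(\mathbf m_i,\Sigma_i)$ in $\mathbb R^p$, and let $\sigma_i^2>0$ be the largest eigenvalue of $\Sigma_i$. The mixture is *$c$-separable* if

$$\|\mathbf m_i-\mathbf m_j\|\ge \Delta(\sigma_i+\sigma_j)\quad(i\ne j),\qquad \Delta=c\sqrt p .$$

This notion goes back to Dasgupta [5]. A unit vector $a$ *achieves separability $\gamma$* if

$$|\langle a,\mathbf m_i-\mathbf m_j\rangle|\ge\gamma\Big(\sqrt{a^T\Sigma_ia}+\sqrt{a^T\Sigma_ja}\Big)\quad(i\ne j).$$

Kushnir, Jalali and Saniee [11] proposed drawing random directions until one achieves a prescribed $\gamma$, and then clustering on that line. For two spherical components they bound the expected number of draws, for every $\gamma$, by $1/(2Q(\gamma/c))$ as $p\to\infty$. Here $Q$ is the standard normal tail. For $k$ components they use a union bound over pairs [11, Corollary 5]. In terms of

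$$\lambda=\binom k2\sqrt{\frac2\pi}\;\frac\gamma c, \tag{1}$$

that argument gives at most $1/(1-\lambda)$ draws for $\lambda<1$, and nothing for $\lambda\ge1$. It leaves open what more projections can buy, and whether a better choice of direction can remove the factor $k^2$.

Table I summarizes the closest work. The directions that fail for one pair lie in a slab, or *plank*. Bang's lemma [2] and the zone theorem of Jiang and Polyanskii [9] therefore give a direction with $\gamma$ of order $\Delta/k^2$ in every dimension. Belkin and Sinha [3] use a projection lemma of this kind to learn mixtures. The strong polarization inequality of Martínez and Ortega-Moreno [14] refines the plank bound by controlling the sum of the inverse squared gaps.

Kunisky [10] studies the probability of avoiding arbitrary planks and conjectures that equally spaced normals in a plane are the worst case. For $\binom k2$ such planks, the success probability is at most $\exp(-\lambda^2/\pi)$ and the order $\Delta/k^2$ is optimal. Any improvement must therefore use the fact that our planks come from a separable mixture.

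| Work | Method | Expected number of projections | Worst-case $\gamma$ of the best direction |
|---|---|---|---|
| [11] | Union bound | At most $1/(1-\lambda)$, for $\lambda<1$ | $\Omega(\Delta/(k^2\sqrt p))$ |
| [2], [9], [14] | Plank theorems | Not treated | $\Omega(\Delta/k^2)$ |
| This paper, guarantees | Bang's lemma in an adapted metric | At most $\exp((1+o(1))\lambda)$, for $\lambda=o(\ln k)$ | $\Omega(\Delta\ln^{1/2}k/k^2)$ |
| This paper, examples | Simplex and random means | At least $\exp(\lambda)$, for all $\lambda$ | $O(\Delta\ln^{3/2}k/k^2)$ |

*Table I. Separating $k$ components on one line.*

Our first result is that a budget of $T=k^{o(1)}$ expected projections guarantees exactly

$$\gamma=(1+o(1))\,\frac{\sqrt{2\pi}\;c\ln T}{k^2}.$$

The regular simplex is asymptotically the worst mixture in this range. It is no longer the worst when the budget is unlimited, since its best direction loses only $k^{3/2}$. We construct mixtures that lose $k^2/\ln^{3/2}k$ in every direction. We also force a prescribed number of disjoint pairs to overlap in every direction, which gives lower bounds on the clustering error.

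The guarantees rest on a packing observation: few disjoint balls of comparable size can be close to each other and to a low dimensional subspace. We use this to find a metric in which the differences of the means spread over about $\ln k$ dimensions. Bang's lemma in that metric moves every direction a short distance to a successful one, and does so injectively. The gain from well-spread normals in Bang's lemma also underlies Ball's work on lattice packings [1].

Logarithmic gaps remain for the best direction and for the Gaussian clustering error. Our lower bounds concern a single line, as in [11]. Methods that combine many directions need far less separation [13].

Section II fixes notation and Section III states the main results. Section IV treats non-Gaussian components, and Section V draws the consequences for the algorithm. The longer proofs are in the Appendix.

## II. Background

Throughout, $C$ and $\kappa$ denote positive absolute constants that may change between occurrences, and $k$ exceeds an absolute constant. We write $N=\binom k2$ and $t=\gamma/c$, so that $\lambda=Nt\sqrt{2/\pi}$.

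Put $x_i=\mathbf m_i/\Delta$. We call a family $(x_i,\sigma_i)_{i\le k}$ with $\sigma_i>0$ and $\|x_i-x_j\|\ge\sigma_i+\sigma_j$ a *configuration*, and set

$$z_{ij}=\frac{x_i-x_j}{\sigma_i+\sigma_j},\qquad\text{so that}\quad\|z_{ij}\|\ge1 .$$

A unit vector $a$ achieves $\gamma$ if $\Delta|\langle a,z_{ij}\rangle|\ge\gamma$ for all pairs. For spherical components this condition is also necessary.

Let $d(\gamma,p)$ be the supremum, over $c$-separable mixtures of $k$ Gaussians in $\mathbb R^p$, of the expected number of independent uniform directions needed to achieve $\gamma$. For a standard Gaussian vector $g$, define

$$\frac1{D(k,t)}=\inf_{\text{configurations}}\Pr\big(|\langle g,z_{ij}\rangle|\ge t\ \text{ for all } i<j\big).$$

Suppose $a$ is uniform on the sphere and $p\ge k+4$. Then any $k$ coordinates of $\sqrt p\,a$ are within total variation distance $2(k+3)/(p-k-3)$ of a standard Gaussian vector [6]. Since the $z_{ij}$ span fewer than $k$ dimensions,

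$$\left|\frac1{d(\gamma,p)}-\frac1{D(k,t)}\right|\le\frac{2(k+3)}{p-k-3}. \tag{2}$$

Thus $D(k,t)$ is the worst-case number of projections in the limit $p\to\infty$ used in [11].

For $g\sim\mathcal N(0,I_r)$, the identity $\mathbb E\exp(\|g\|^2/4)=2^{r/2}$ gives

$$\Pr(\|g\|\ge u)\le\exp(r-u^2/4). \tag{3}$$

We also use the strong polarization inequality in a weighted form. For completeness, the Appendix includes its proof by the Euler–Jacobi method of [14].

**Lemma 1.** *For unit vectors $u_1,\dots,u_n$ and weights $\omega_1,\dots,\omega_n>0$, some unit vector $a$ satisfies*
$$\sum_\alpha\frac{\omega_\alpha}{\langle a,u_\alpha\rangle^{2}}\le n\sum_\alpha\omega_\alpha .$$

## III. Main Results

### A. The number of random projections

The following theorem places no restriction on the covariances or on the ratios between the $\sigma_i$.

**Theorem 1.** *For every $t>0$,*
$$\lambda\ \le\ \ln D(k,t)\ \le\ \lambda\left(1+C\sqrt{\frac{\lambda}{\ln k}}\right)^2 .$$
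*The lower bound holds for identical spherical components centered at the vertices of a regular simplex.*

In particular, $D(k,t)\to\exp(\lambda)$ as $k\to\infty$ with $\lambda$ fixed. Let $t^*(k,T)=\sup\{t:D(k,t)\le T\}$. This is the largest ratio $\gamma/c$ that $T$ expected projections can guarantee.

**Corollary 1.** *If $T>1$ and $\ln T=o(\ln k)$, then $t^*(k,T)=(1+o(1))\sqrt{2\pi}\,\ln T/k^2$.*

*Proof.* By Theorem 1, $D\le T$ forces $\lambda\le\ln T$. Conversely, $D\le T$ holds for $\lambda=\ln T/(1+C\sqrt{\ln T/\ln k})^2$. Now apply (1). ∎

### B. The best direction

We next allow the direction to be chosen with full knowledge of the mixture.

**Theorem 2.** *Every configuration has a unit vector $a$ such that $|\langle a,z_{ij}\rangle|\ge\kappa\sqrt{\ln k}/k^2$ for all $i\ne j$.*

The next theorem supplies the examples.

**Theorem 3.** *Let $1200\ln^2k\le h\le k/200$ and $r=\lfloor h/(24\ln k)\rfloor$. There are points $x_1,\dots,x_k\in\mathbb R^r$, with all mutual distances in $[1,2]$, that have the following property. For every unit vector $a$, at least $h$ disjoint pairs $\{i,j\}$ satisfy*
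$$|\langle a,x_i-x_j\rangle|\le C\,\frac{\sqrt{h\ln k}}{k^2}.$$

**Corollary 2.**

1. *Every $c$-separable mixture has a direction achieving $\gamma=\kappa\Delta\ln^{1/2}k/k^2$.*
2. *For every $c>0$ and $p\ge50\ln k$, some $c$-separable mixture with identity covariances has no direction achieving more than $C\Delta\ln^{3/2}k/k^2$.*
3. *For every $T\ge k$,*
$$\kappa\,\frac{\sqrt{\ln T\,\ln k}}{k^2}\le t^*(k,T)\le C\,\frac{\sqrt{\ln T\,\ln^3k}}{k^2}.$$

*Proof.* Part 1 is Theorem 2. For part 2, apply Theorem 3 with $h=1200\ln^2k$ and take $\mathbf m_i=2\Delta x_i$.

The lower bound in part 3 follows from the upper bound in Theorem 1. For the upper bound, use the same points with $\sigma_i=1/2$. A successful vector $g\in\mathbb R^r$ must have $\|g\|\ge\kappa\lambda/\ln^{3/2}k$. By (3),
$$\ln D(k,t)\ge\kappa\lambda^2/\ln^3k-50\ln k .$$
Hence $D\le T$ and $T\ge k$ imply $\lambda^2\le C\ln T\ln^3k$. ∎

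The last display also shows that Theorem 1 needs a correction term: the law $\ln D\sim\lambda$ fails once $\lambda/\ln^3k\to\infty$.

### C. The clustering error

One overlapping pair may contribute little to the error, so separating every pair could be too strict a goal. Let $\Delta^*(k,e)$ be the infimum of those $\Delta$ for which every mixture of $k$ Gaussians with separation $\Delta$, in any dimension, has a line on which some classifier has error at most $e$.

**Theorem 4.** *For $k^{-10}\le e\le0.1$,*
$$\kappa\min\left\{\frac{k^{3/2}}{\sqrt{e\ln k}},\ \frac{k^2}{\ln^{3/2}k}\right\}\ \le\ \Delta^*(k,e)\ \le\ C\min\left\{\frac{k^{3/2}}{\sqrt e},\ k^2\right\}.$$
*The lower bound holds with equal weights and identity covariances.*

For $e\ge\ln^2k/k$, the two sides differ by a factor $O(\sqrt{\ln k})$. With two components, the required separation grows only like $Q^{-1}(e)\approx\sqrt{2\ln(1/e)}$. With many components, it grows polynomially in $1/e$ until $e$ is about $1/k$.

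## IV. Generalization to Arbitrary Distributions

Separability involves only means and covariances, as observed in [11]. Theorems 1 and 2 therefore apply to all components with finite second moments. The clustering error does depend on the tails, and for this larger class its order can be found exactly. Define $\Delta^*_{\rm gen}(k,e)$ in the same way as $\Delta^*(k,e)$, but allowing all such components.

**Theorem 5.** *For $0<e\le0.1$,*
$$\kappa\,\frac{k^{3/2}}{\sqrt e}\le\Delta^*_{\rm gen}(k,e)\le\frac{k^{3/2}}{\sqrt{2e}} .$$

The upper bound is a direct consequence of Lemma 1 and Chebyshev's inequality. Comparison with Theorem 4 shows that, for $e\ge\ln^2k/k$, assuming Gaussian components reduces the worst-case separation by at most a factor $O(\sqrt{\ln k})$.

## V. Algorithm

Theorem 1 tells us how to set the projection budget in the algorithm of [11]. For sufficiently large $p$, take

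$$T=\left\lceil 2\ln(1/\delta)\,\exp\!\Big(\lambda\big(1+C\sqrt{\lambda/\ln k}\big)^2\Big)\right\rceil$$

independent uniform directions. By (2), one of them achieves $\gamma$ with probability at least $1-\delta$. Projecting $n$ samples costs $O(Tnp)$ operations. Fitting the 1-dimensional mixtures is a separate cost that we do not analyze.

For $\lambda=o(\ln k)$, no other list of directions chosen independently of the data has a smaller leading exponent. To see this, rotate the simplex mixture uniformly at random. By the proof of Theorem 1 and the estimate behind (2), each direction on the list succeeds with probability at most $\exp(-\lambda)+O(k/p)$. A list that succeeds with probability $1/2$ on every mixture must therefore have at least $\frac12\exp(\lambda)$ entries in the limit $p\to\infty$. Directions chosen from the data remain subject to part 2 of Corollary 2 and to Theorem 4.

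## Appendix: Proofs

### A. Proof of the lower bound in Theorem 1

Take $x_i=\mathbf e_i/\sqrt2$ and $\sigma_i=1/2$, where $\mathbf e_1,\dots,\mathbf e_k$ is the standard basis of $\mathbb R^k$. Success means that all gaps between the coordinates of $g$ are at least $\sqrt2\,t$.

Put $b_i=\sqrt2\,t\,(i-\frac{k+1}2)$. The increasing vectors with such gaps are exactly the vectors $y+b$ with $y$ nondecreasing. A change of variables gives

$$\Pr(\text{success})=\mathbb E\exp\big(-f(g)-\|b\|^2/2\big),$$

where, with $g_{(1)}\le\dots\le g_{(k)}$ denoting the order statistics,

$$f(g)=\sum_ib_ig_{(i)}=\frac t{\sqrt2}\sum_{i<j}|g_i-g_j| .$$

The second expression shows that $\mathbb Ef=\lambda$. The first shows that $f$ is $\|b\|$-Lipschitz, since sorting is a contraction. Gaussian concentration [4, Theorem 5.5] gives $\mathbb E\exp(-f)\le\exp(-\lambda+\|b\|^2/2)$. Hence $\Pr(\text{success})\le\exp(-\lambda)$. ∎

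### B. A metric adapted to the configuration

Fix a configuration, ordered so that $\sigma_1\le\dots\le\sigma_k$. We work in the span of the $z_{ij}$. Set

$$J=\tfrac1{10}\ln k,\qquad\eta=k^{-6}.$$

Let $\mathcal E$ be a maximal set of pairs $\alpha=(i,j)$, $i<j$, whose vectors $z_\alpha$ are at mutual distance at least $\eta$. Every $z_{ij}$ with $i<j$ is then within $\eta$ of some $z_\alpha$ with $\alpha\in\mathcal E$. In Sections B–D, sums over $\alpha$ range over $\mathcal E$. We write $\|u\|_M^2=u^TMu$.

The matrix below is a regularized relative of the scalings of Tyler [15] and Forster [7].

**Lemma 2.** *There is a matrix $0\prec M\preceq I$ such that, with $q_\alpha=\|z_\alpha\|_M^2$,*

$$\sum_\alpha\frac{\langle u,z_\alpha\rangle^2}{(1+q_\alpha)^2}\le\frac NJ\,\|u\|_{M^{-1}}^2\quad\text{for all }u, \tag{4}$$

$$\sum_\alpha(1+1/q_\alpha)^2\le CN. \tag{5}$$

*Proof.* **Choice of $M$.** Over positive definite matrices, minimize

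$$F(M)=\operatorname{tr}(M-I)-\ln\det M-\frac JN\sum_\alpha\frac1{1+z_\alpha^TMz_\alpha}.$$

The last term lies in $[-J,0]$. The first two sum to $\sum_\ell(\mu_\ell-1-\ln\mu_\ell)$, where the $\mu_\ell$ are the eigenvalues of $M$. Thus a minimizer exists, and its gradient equation is

$$M^{-1}=I+\frac JN\sum_\alpha\frac{z_\alpha z_\alpha^T}{(1+q_\alpha)^2}.$$

This proves $M\preceq I$ and (4). Since $F(M)\le F(I)\le0$, we also have

$$\sum_\ell(\mu_\ell-1-\ln\mu_\ell)\le J,\qquad\text{and so}\qquad\mu_\ell\ge\exp(-J-1)\ \text{ for all }\ell. \tag{6}$$

**A packing bound.** We claim that an $M$-ball of radius $s/8$ contains at most $\exp(2J)$ points at mutual Euclidean distance at least $s$.

By scaling and translation, assume that $s=1$ and the center is $0$. Let $W$ be the span of the eigenvectors with $\mu_\ell<1/4$. For these eigenvalues, $\mu_\ell-1-\ln\mu_\ell\ge\frac14\ln(1/\mu_\ell)$. By (6),

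$$\prod_{\mu_\ell<1/4}\mu_\ell^{-1/2}\le\exp(2J).$$

The component of each point in $W^\perp$ has Euclidean norm at most $1/4$. The projections onto $W$ are therefore at least $1/2$ apart. The open Euclidean balls of radius $1/4$ in $W$ around these projections are disjoint, and they lie in $\{u\in W:\|u\|_M\le1/4\}$. Comparing volumes proves the claim. If $W=\{0\}$, there is at most one point.

**Counting short pairs.** Call $\alpha\in\mathcal E$ *short* if $\|z_\alpha\|_M\le1/16$. By (6), a short pair has $\|z_\alpha\|\le k$.

Fix $i$ and $s>0$, and consider the short pairs $(i,j)$ with $\sigma_j\in[s,2s]$. The points $x_j$ are at least $2s$ apart, and $\|x_j-x_i\|_M\le2\sigma_j/16\le2s/8$. By the packing bound, there are at most $\exp(2J)$ such indices $j$.

Now suppose that $(i,j)$ and $(i',j)$ are distinct short pairs, and put $\rho=\|x_i-x_{i'}\|>0$. The triangle inequality gives $\rho\le4k\sigma_j$. Moreover,

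$$(\sigma_i+\sigma_j)(z_{ij}-z_{i'j})=x_i-x_{i'}-(\sigma_i-\sigma_{i'})z_{i'j}.$$

Since $|\sigma_i-\sigma_{i'}|\le\rho$, this gives $\eta\sigma_j\le2k\rho$. Hence $\sigma_j\in[\rho/(4k),\,2k^7\rho]$, a range covered by $C\ln k$ intervals of the form $[s,2s]$. So each choice of $i\ne i'$ admits at most $C\exp(2J)\ln k$ indices $j$.

Let $n_j$ be the number of short pairs with second index $j$. Counting the triples $(i,i',j)$ gives

$$\sum_jn_j(n_j-1)\le Ck^2\exp(2J)\ln k .$$

Since $\sum_jn_j\le k^2$, the same bound holds for $\sum_jn_j^2$. By Cauchy–Schwarz, there are at most $Ck^{3/2}\exp(J)\sqrt{\ln k}$ short pairs.

By (6) and $\|z_\alpha\|\ge1$, each short pair contributes at most $C\exp(2J)$ to (5). Together they contribute at most $Ck^{1.8}\sqrt{\ln k}\le CN$. Every other pair contributes at most $257^2$. ∎

### C. Proof of Theorem 2

We apply Bang's choice of signs [2] in the metric $M^{-1}$. For $t>0$, put

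$$b_\alpha=\frac{t\,Mz_\alpha}{q_\alpha},\qquad\text{so that}\quad\langle b_\alpha,z_\alpha\rangle=t,\quad\|b_\alpha\|^2\le\frac{t^2}{q_\alpha}.$$

Given a vector $g$, choose signs $s_\alpha=s_\alpha(g)$ that maximize $\|g+\sum_\alpha s_\alpha b_\alpha\|_{M^{-1}}$, breaking ties in a fixed order. Write $v=v(g)=\sum_\alpha s_\alpha b_\alpha$.

**Lemma 3.** *For every $g$,*

$$s_\alpha\langle g+v,z_\alpha\rangle\ge t\quad\text{for all }\alpha\in\mathcal E, \tag{7}$$

$$\|v\|\le\frac{C\lambda}{\sqrt J},\qquad\sum_\alpha\frac{\langle v,z_\alpha\rangle^2}{(1+q_\alpha)^2}\le\frac{CN\lambda^2}{J^2}. \tag{8}$$

*Proof.* Flipping $s_\alpha$ cannot increase the norm, so

$$s_\alpha(g+v)^TM^{-1}b_\alpha\ge b_\alpha^TM^{-1}b_\alpha=t^2/q_\alpha .$$

As $M^{-1}b_\alpha=tz_\alpha/q_\alpha$, this is (7). Next, Cauchy–Schwarz with (4) and (5) gives

$$\|v\|_{M^{-1}}^2=t\sum_\alpha\frac{s_\alpha\langle v,z_\alpha\rangle}{1+q_\alpha}\Big(1+\frac1{q_\alpha}\Big)\le\frac{CtN}{\sqrt J}\,\|v\|_{M^{-1}} .$$

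Thus $\|v\|\le\|v\|_{M^{-1}}\le C\lambda/\sqrt J$. Another application of (4) completes (8). ∎

To prove Theorem 2, take $g=0$ and $t=1$. Then $\|v\|\le Ck^2/\sqrt{\ln k}$, and every pair satisfies $|\langle v,z_{ij}\rangle|\ge1-\eta\|v\|\ge1/2$. The vector $a=v/\|v\|$ is as required. ∎

### D. Proof of the upper bound in Theorem 1

If $\lambda<1/k$, the union bound gives $\ln D\le-\ln(1-\lambda)\le\lambda+\lambda^2$, which suffices. Assume from now on that $\lambda\ge1/k$.

**The pairs in $\mathcal E$.** Let $P_{\mathcal E}(t)$ be the probability that $|\langle g,z_\alpha\rangle|\ge t$ for all $\alpha\in\mathcal E$. On each set where the signs are constant, the map $g\mapsto g+v(g)$ is a translation. By (7), the images of these sets are disjoint and lie in the success event. A change of variables and Jensen's inequality give

$$P_{\mathcal E}(t)\ge\mathbb E\exp\big(-\langle g,v\rangle-\|v\|^2/2\big)\ge\exp\big(-\mathbb E\langle g,v\rangle-C\lambda^2/J\big). \tag{9}$$

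To estimate $\mathbb E\langle g,v\rangle$, let $\xi_\alpha=\langle g,z_\alpha\rangle/\|z_\alpha\|$ and decompose

$$\langle g,b_\alpha\rangle=\frac t{\|z_\alpha\|}\,\xi_\alpha+\zeta_\alpha .$$

Here $\zeta_\alpha$ is a centered Gaussian variable, independent of $\xi_\alpha$, with variance at most $t^2/q_\alpha$. The terms involving $\xi_\alpha$ contribute at most $Nt\sqrt{2/\pi}=\lambda$. Since $\mathbb E[\zeta_\alpha\operatorname{sign}\xi_\alpha]=0$,

$$\mathbb E\langle g,v\rangle\le\lambda+\mathbb E\sum_\alpha|s_\alpha-\operatorname{sign}\xi_\alpha|\,|\zeta_\alpha| .$$

By (7), $s_\alpha\ne\operatorname{sign}\xi_\alpha$ forces $|\langle v,z_\alpha\rangle|\ge|\langle g,z_\alpha\rangle|\ge|\xi_\alpha|$. Each summand is therefore at most $2U_\alpha V_\alpha$, where

$$U_\alpha=|\zeta_\alpha|\left(\frac{1+q_\alpha}{|\xi_\alpha|}\right)^{1/2},\qquad V_\alpha=\left(\frac{|\langle v,z_\alpha\rangle|}{1+q_\alpha}\right)^{1/2}.$$

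By (8), $\sum_\alpha V_\alpha^4\le CN\lambda^2/J^2$ for every $g$. By independence, the finiteness of $\mathbb E|\xi_\alpha|^{-2/3}$, and (5),

$$\mathbb E\sum_\alpha U_\alpha^{4/3}\le Ct^{4/3}\sum_\alpha(1+1/q_\alpha)^{2/3}\le Ct^{4/3}N .$$

Hölder's inequality gives $\mathbb E\sum_\alpha U_\alpha V_\alpha\le C\lambda\sqrt{\lambda/J}$. Substituting in (9),

$$-\ln P_{\mathcal E}(t)\le\lambda+C\lambda\sqrt{\lambda/J}+C\lambda^2/J. \tag{10}$$

**All pairs.** Apply (10) with $t'=(1+1/k)t$, and call its right-hand side $H$. Suppose that $g$ succeeds on $\mathcal E$ at level $t'$ and that $\|g\|\le tk^5$. Then $\eta\|g\|\le t/k$, so $g$ succeeds on all pairs at level $t$.

We have $tk^5\ge\lambda k^3$. Since $\lambda\ge1/k$, we also have $H\le Ck\lambda^2$ and $\lambda^2k^6\ge k^4$. By (3),

$$\Pr(\|g\|>tk^5)\le\exp(k-\lambda^2k^6/4)\le k^{-3}\exp(-H).$$

It follows that $\ln D(k,t)\le H+2k^{-3}$. The additional terms $\lambda/k$ and $k^{-3}$ are both at most $\lambda\sqrt{\lambda/\ln k}$, and the theorem follows. ∎

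### E. Proof of Theorem 3

We use Gaussian points and a net of projections, a scheme also used by Larsen and Nelson [12] for linear dimension reduction.

**Lemma 4.** *Let $1\le h\le k/200$. With probability at least $1-2\exp(-h/4)$, a sample of $k$ independent standard normal variables contains at least $h$ disjoint pairs, each at distance at most $400h/k^2$.*

*Proof.* Put $B=\lfloor k^2/(200h)\rfloor\ge k$. Divide $[-1,1]$ into bins of length $1/B\le400h/k^2$. Each bin has probability at least $0.24/B$.

Reveal the variables in order. Whenever one lands in a bin containing an unmatched variable, match the two. Each bin then holds at most one unmatched variable.

By Hoeffding's inequality, at least $k/4$ of the first $\lceil k/2\rceil$ variables land in $[-1,1]$, except with probability $\exp(-k/32)\le\exp(-h/4)$. Suppose this happens. As long as fewer than $h$ pairs have formed, at least $k/8$ bins hold an unmatched variable. Each later variable then forms a new pair with conditional probability at least $0.03k/B$.

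There are at least $k/3$ later variables. The probability of ending with fewer than $h$ pairs is thus at most $\Pr(Z<h)$, where $Z$ is binomial with mean at least $k^2/(100B)\ge2h$. By Chernoff's bound, this is at most $\exp(-h/4)$. ∎

The assumptions of Theorem 3 give $r\ge48\ln k$ and $r\ge h/(25\ln k)$. Let $Y_1,\dots,Y_k$ be independent $\mathcal N(0,I_r)$ vectors. Since $\Pr(\chi_r^2\notin[r/2,2r])\le2\exp(-r/16)$, all distances $\|Y_i-Y_j\|$ lie in $[\sqrt r,2\sqrt r]$, except with probability $1/k$.

Take a $k^{-2}$-net of the unit sphere with at most $(3k^2)^r\le\exp(h/8)$ elements. The conclusion of Lemma 4 holds for the projections onto every net direction, except with probability $2\exp(-h/8)$. Fix a realization with both properties, and put $x_i=Y_i/\sqrt r$.

Given a unit vector $a$, use the disjoint pairs belonging to its nearest net direction. Each of them satisfies

$$|\langle a,x_i-x_j\rangle|\le\frac{400h}{k^2\sqrt r}+\frac2{k^2}\le C\,\frac{\sqrt{h\ln k}}{k^2}.\qquad∎$$

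### F. Proofs of Theorems 4 and 5

**Upper bounds.** Assign a projected point $y$ to an index $i$ that minimizes $|y-\langle a,\mathbf m_i\rangle|/\sigma_i$. If a point from component $i$ is assigned to $j\neq i$, the triangle inequality gives

$$\frac{|y-\langle a,\mathbf m_i\rangle|}{\sigma_i}\ge\Delta|\langle a,z_{ij}\rangle|. \tag{11}$$

The projected component has variance at most $\sigma_i^2$. By Chebyshev's inequality, the error is at most

$$\sum_{i<j}\frac{w_i+w_j}{\Delta^2\langle a,z_{ij}\rangle^2}.$$

Apply Lemma 1 to the vectors $z_{ij}/\|z_{ij}\|$ with weights $w_i+w_j$, which sum to $k-1$. Some direction then has error at most $N(k-1)/\Delta^2\le k^3/(2\Delta^2)$. This proves the upper bound of Theorem 5 and the first upper bound of Theorem 4.

For Gaussian components, Theorem 2 and (11) also give a direction with error at most $2Q(\kappa\Delta\sqrt{\ln k}/k^2)$. This is at most $k^{-10}$ when $\Delta\ge Ck^2$.

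**Lower bounds.** Take equal weights, identity covariances and means $2\Delta x_i$, where $\|x_i-x_j\|\ge1$. If $|\langle a,x_i-x_j\rangle|\le\epsilon$, then for any classifier on the line, the conditional errors of components $i$ and $j$ sum to at least $2Q(\Delta\epsilon)$. Thus $h$ disjoint pairs of this kind force

$$\text{error}\ \ge\ \frac{2h}k\,Q(\Delta\epsilon). \tag{12}$$

For $e\le1/800$, apply Theorem 3 with $h=\max\{4ek,\,1200\ln^2k\}$. If $\Delta\le\kappa k^2/\sqrt{h\ln k}$, then (12) is at least $8Q(1)e>e$ in every direction. This proves the lower bound of Theorem 4 in this range.

For the remaining cases, take $x_i=\mathbf e_i/\sqrt2$. At least $3k/4$ coordinates of a unit vector lie in $[-2/\sqrt k,\,2/\sqrt k]$. Sort them and pair consecutive ones. This gives at least $k/3$ disjoint pairs whose gaps sum to at most $4/\sqrt k$. At least $k/6$ of these gaps are at most $24k^{-3/2}$. By (12), every direction has error at least

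$$\tfrac13\,Q\big(24\Delta k^{-3/2}\big),$$

which exceeds $0.1$ when $\Delta\le k^{3/2}/48$. This completes the proof of Theorem 4.

For Theorem 5, keep these means and put $\theta=10e$. Let component $i$ be drawn from $\mathcal N(\mathbf m_i,I/\theta)$ with probability $\theta$, and equal $\mathbf m_i$ otherwise. Its covariance is $I$. Counting only the errors made on the Gaussian parts, every direction has error at least

$$\tfrac\theta3\,Q\big(24\Delta\sqrt\theta\,k^{-3/2}\big).$$

This exceeds $e$ when $\Delta\le k^{3/2}/(48\sqrt{10e})$. ∎

### G. Proof of Lemma 1

We use the following case of the Euler–Jacobi formula [8, Chapter 5]. Suppose that $n$ quadratic polynomials in $n$ variables have $2^n$ simple common zeros and no common zero at infinity. Then $\sum_yH(y)/\operatorname{Jac}(y)=0$ for every polynomial $H$ of degree less than $n$, where the sum runs over the zeros and $\operatorname{Jac}$ is the Jacobian determinant.

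First let the $u_\alpha$ be linearly independent, with Gram matrix $R$, and put $S=R^{-1}$. The function $\frac12y^TSy-\sum_\alpha\ln|y_\alpha|$ has a unique minimum in each open orthant. These minima give $2^n$ solutions of the system

$$y_\alpha(Sy)_\alpha=1\qquad(\alpha=1,\dots,n).$$

There is no solution at infinity, because every principal submatrix of $S$ is invertible. By Bézout's theorem there are no other solutions. At each solution,

$$\operatorname{Jac}(y)=K(y)\prod_\alpha y_\alpha,\qquad K(y)=\det\big(S+\operatorname{diag}(y_\alpha^{-2})\big)>0 .$$

Choose a solution at random with probability proportional to $1/K(y)$, and put $\nu=Sy$, so that $\nu_\alpha=1/y_\alpha$. For $\alpha\ne\beta$, the formula with $H=\prod_{\ell\ne\alpha,\beta}y_\ell$ gives $\mathbb E\,\nu_\alpha\nu_\beta=0$. Therefore

$$1=\mathbb E\,\nu_\alpha(R\nu)_\alpha=\mathbb E\,\nu_\alpha^2 .$$

The vector $a=n^{-1/2}\sum_\alpha\nu_\alpha u_\alpha$ has norm one and satisfies $\langle a,u_\alpha\rangle=y_\alpha/\sqrt n$. Hence $\mathbb E\langle a,u_\alpha\rangle^{-2}=n$ for every $\alpha$, and some outcome satisfies the required inequality.

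In general, apply this result to the linearly independent unit vectors $(\sqrt{1-s^2}\,u_\alpha,\ s\,\mathbf e_\alpha)$. Let $s\to0$ along a sequence on which $a$ converges. Projecting the limit onto the original space and normalizing it can only increase each $|\langle a,u_\alpha\rangle|$. ∎
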